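# LEARNING AN EXACT NASH EQUILIBRIUM OF A RANDOM MULTI-PLAYER GAME IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret matching quickly solves two-player zero-sum games with Gaussian payoffs. In multi-player general-sum games drawn from the same distribution it fails to find a Nash equilibrium (NE), and this failure has been attributed to PPAD-hardness. We show that random games with many players are not hard. For $n$ players with a fixed number of actions each, we give a parameter-free algorithm, Monotone Increasing Trust Region (MI-TR), that observes only payoff gradients. With probability $1-o(1)$ it converges to an exact, totally mixed NE. It reaches duality gap $\varepsilon$ in $n^{1+o(1)}\log\log(1/\varepsilon)$ rounds and $n^{3+o(1)}\log\log(1/\varepsilon)$ time, although the game has exponentially many independent payoffs. The choice of equilibrium matters: to find a pure NE, every algorithm needs almost as many rounds as it takes to read the whole game.

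## 1 INTRODUCTION

Learning in games asks whether an equilibrium can be found by repeatedly playing mixed strategies and observing payoff gradients. In two-player zero-sum normal-form games (NFGs), Regret Matching (RM) (Hart and Mas-Colell, 2000) and its variants do this very well. Meng et al. (2026) recently obtained a parameter-free variant, MI-SPRM$^+$, with an $O(1/T)$ rate, by letting a lower bound on the norm of the unnormalized strategies grow.

They also ran seven learning algorithms on three-player general-sum NFGs with independent Gaussian payoffs. None approached an NE, which they took as corroborating the PPAD-hardness of the problem (Daskalakis et al., 2009). Worst-case hardness says nothing about random games, however. Their experiment leaves open whether an NE of a random multi-player game can be learned efficiently by any method.

The question is sharpest when there are many players. With $n$ players and $d$ actions, the game has $nd^n$ independent payoffs, and a round reveals only $nd$ numbers. Uniform play already has an exponentially small duality gap, because payoffs average out. The meaningful goal is therefore convergence to an exact NE.

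We reach this goal with nearly linearly many rounds and nearly cubic time (Theorem 4.1). A totally mixed NE is a real zero of a polynomial system with as many equations as unknowns. MI-TR finds one by taking $O(\log n)$ mutually orthogonal steps and then switching to Newton's method. We also prove that finding a pure NE takes $d^{n-1}$ rounds up to a factor $\mathrm{poly}(n,\log d)$, even with three players (Theorem 5.1).

## 2 RELATED WORK

**Regret minimization.** Smooth and scale-invariant RM variants attain the $O(1/T)$ rate in two-player zero-sum games (Farina et al., 2023; Zhang et al., 2025; Meng et al., 2026). In general-sum games even constant individual regret (Liu et al., 2026) certifies only a coarse correlated equilibrium. Sanders et al. (2018) give non-rigorous evidence that learning dynamics in random many-player games are chaotic.

**Complexity of NE.** In the worst case, finding an NE takes a number of payoff queries (Babichenko, 2016; Chen et al., 2015) and an amount of communication (Hart and Mansour, 2010; Babichenko and Rubinstein, 2017) that are exponential, or nearly so, in $n$. Polynomial-time algorithms are known for random two-player games (Bárány et al., 2007; Collevecchio et al., 2025), where the whole game can be read. McLennan (2005) computed the expected number of NEs of a Gaussian game.

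**Random real polynomial systems.** Montanari and Subag (2024) solve random homogeneous systems in $N$ real variables with $N-O(\sqrt{N\log N})$ equations. They treat square systems only when the degree exceeds $N^2$, by a search that is exponential in $N$. The equations of an NE have no spare variables, so neither result applies here.

We take orthogonal steps from Subag (2021) and Montanari and Subag (2023), and the trust-region step from Moré and Sorensen (1983). Our resolvent estimate is a form of the subordination relation of Pastur (1972), iterated in the spirit of von Soosten and Warzel (2019).

We know of no earlier algorithm that finds an NE of a random $n$-player game in time polynomial in $n$.

## 3 PRELIMINARIES

**Gaussian NFGs.** Each of $n$ players has $d$ actions, and all $nd^n$ payoffs are independent $N(0,1)$ variables. For a mixed profile $x$, let $\ell_i(x)\in\mathbb R^d$ list the expected payoffs of player $i$'s actions. The duality gap is
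$$dg(x)=\sum_i\Big(\max_a\ell_i(x)_a-\langle \ell_i(x),x_i\rangle\Big).$$

**Gradient feedback.** In one round, the algorithm chooses $x$ and observes every $\ell_i(x)$. We count exact real operations, and charge $O(N^3)$ for a singular value decomposition or a trust-region subproblem of size $N$. The symbol $|\cdot|$ denotes the Euclidean or operator norm.

**Unnormalized strategies.** As in RM, a positive vector represents the strategy obtained by dividing it by its 1-norm. Fix a *base point* $\theta=(\theta_1,\dots,\theta_n)$ of positive unit vectors. Put $N=n(d-1)$ and identify $\bigoplus_j\theta_j^\perp$ with $\mathbb R^N$. Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp$. Extend $\ell_i$ multilinearly and define
$$F(z)=\sqrt{\Lambda_0/N}\,\big(Q\ell_i(\theta+z)\big)_{i\le n}\in\mathbb R^N,$$
where $\Lambda_0$ is a constant fixed below. A zero of $F$ with $\theta+z>0$ is a totally mixed NE. The coordinates of $F$ are independent centered Gaussian fields. If coordinate $k$ belongs to player $i$, then
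$$\mathbb E F_k(z)F_k(z')=\frac{\Lambda_0}{N}\prod_{j\ne i}\big(1+\langle z_j,z_j'\rangle\big).\tag{1}$$

A *standard vector* has law $N(0,I/N)$. A *standard matrix* is $N\times N$ with independent $N(0,1/N)$ entries, except that its $n$ diagonal blocks are zero.

## 4 OUR ALGORITHM

A step orthogonal to all earlier steps adds an almost independent Gaussian matrix to the Jacobian $DF$. This rotates its small singular directions, so the next step can remove residual that the last one could not. Each step also uses up one variable, and a square system has none to spare. The main work is to show that almost all used directions can be recovered at the end, because by then $F$ is nearly affine along them.

Fix small constants $\bar q$ and $1-\kappa$, and then a constant $h\ll\bar q^3$. Let $t_0=\lceil h^{-1}\log(1/h)\rceil$. The squared step lengths are $q_t=h$ for $t<t_0$ and $q_t=\bar q\,0.9^{\,t-t_0}$ afterwards. Put
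$$\Lambda_t=e^{-\sum_{s\ge t}q_s},\qquad v_{-1}=\Lambda_0,\qquad v_t=\Lambda_{t+1}-\Lambda_t+(1-\kappa)v_{t-1}.$$
For constants $a_0\gg a_1\gg1$, let $T_0<T_1<T_2<T_3$ be the first times at which $Nq_t$ falls below
$$\log^{a_0}N,\qquad \log^{a_1}N,\qquad(\log\log N)^2,\qquad\log^{-a_0}N.$$

The steps are $\delta_t=\sqrt{q_t}\,u_t$ with $|u_t|=1$. Let $W_t=\{u_0,\dots,u_{t-1}\}^\perp$ and $W_{t,i}=\{w\in W_t:w_i=0\}$. The map $\mathcal C_t$ projects each matrix row belonging to player $i$ onto $W_{t,i}$. The noises $\Xi_t$ and $\xi_t$ below are independent standard matrices and vectors.

---
**Algorithm 1** One trial of MI-TR

1. Set $z_0=0$, $B=0$, $P=I$.
2. **For** $t=0,\dots,T_3-1$, do lines 3–7.
3. &emsp;If $t\le T_2$, set $B\leftarrow B+\kappa\,\mathcal C_t\big(DF(z_t)-B+\sqrt{v_{t-1}(1-\kappa)/\kappa}\;\Xi_t\big)$.
4. &emsp;Set $r_t=F(z_t)$. If $t>T_2$, add $\sqrt{q_{T_2}q_t}\,\xi_t$ to it.
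5. &emsp;If $t=T_1$, set $B\leftarrow B+(I-\mathcal C_t)(DF(z_t)-B)$ and $y_s=DF(z_t)u_s$ for $s<T_1$. Let $P=P^{(1)}$ be the projection onto $\{y_s:s<T_0\}^\perp$.
6. &emsp;If $t=T_2$, let $\mathcal D\subset\operatorname{range}P$ be spanned by the left singular vectors of $PB|_{W_t}$ with singular value in $[0,\sigma]$, where $\sigma=Nq_{T_2}^2$. Set $P=P^{(2)}=P^{(1)}-\Pi_{\mathcal D}$.
7. &emsp;Choose $\delta_t\in\arg\min\{|P(r_t+B\delta)|:\delta\in W_t,\ |\delta|^2=q_t\}$, and set $z_{t+1}=z_t+\delta_t$.
8. **Return** $\hat z=z_{T_3}+\sum_{s<T_0}\alpha_su_s$, where $\alpha$ minimizes $|F(z_{T_3})+\sum_{s<T_0}\alpha_sy_s|$.
---

MI-TR runs $R=\lceil\exp((\log\log N)^7)\rceil$ trials. In each trial, every $\theta_j$ is drawn uniformly from two fixed, distinct positive unit vectors. MI-TR then applies Newton's method to every $\hat z$, discards any run that leaves the simplices, and reports the iterate of smallest duality gap. The choices in lines 5–8 use copies of the data rounded to a randomly shifted grid of mesh $N^{-100}$.

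**Theorem 4.1.** *[Proof is in Section A.] Fix $d\ge2$. With probability $1-o(1)$ as $n\to\infty$, one of the runs of MI-TR converges to an exact, totally mixed NE of the Gaussian NFG. On the same event, for every $\varepsilon<1/16$, MI-TR outputs $x$ with $dg(x)\le\varepsilon$ after $n^{1+o(1)}\log\log(1/\varepsilon)$ rounds and $n^{3+o(1)}\log\log(1/\varepsilon)$ operations.*

**Discussion.** No constant of MI-TR is tuned to the realized game. As in MI-SPRM$^+$, the total norm of the unnormalized strategies grows, and the update uses all players' gradients. The noise in lines 3 and 4 keeps part of the game hidden, and this hidden randomness makes the final Jacobian invertible. MI-TR is not a no-regret algorithm. The theorem is asymptotic in $n$, its constants are large, and it does not cover three players with many actions.

## 5 PURE EQUILIBRIA

A Gaussian NFG with many players has a pure NE with probability about $1-1/e$ (Rinott and Scarsini, 2000). Only strict NEs, which are pure, are asymptotically stable under continuous-time Follow the Regularized Leader (Flokas et al., 2020). These equilibria cannot be found efficiently by any method.

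**Theorem 5.1.** *[Proof is in Section B.] For all $n,d\ge2$, an algorithm with $T\ge1$ rounds of gradient feedback outputs a pure NE of the Gaussian NFG with probability at most $Cn^4(\log d)^2\,T/d^{\,n-1}$, where $C$ is absolute.*

For comparison, $nd^{\,n-1}$ rounds reveal the whole game.

## 6 CONCLUSIONS

In random games with many players, an exact mixed NE can be learned from nearly linearly many gradients in nearly cubic time, while a pure NE requires essentially the whole payoff table. It remains open whether three-player games admit a nearly linear bound in $d$, and whether a natural uncoupled rule can match MI-TR.

## REFERENCES

- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017.
- I. Bárány, S. Vempala and A. Vetta. Nash equilibria in random games. *Random Struct. Algorithms*, 2007.
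- X. Chen, Y. Cheng and B. Tang. Well-supported versus approximate Nash equilibria. arXiv:1511.00785, 2015.
- A. Collevecchio, G. Lugosi, A. Vetta and R.-R. Zhang. Finding a Nash equilibrium of a random win-lose game in expected polynomial time. arXiv:2510.12846, 2025.
- C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee and H. Luo. Regret matching$^+$: (in)stability and fast convergence in games. *NeurIPS*, 2023.
- L. Flokas et al. No-regret learning and mixed Nash equilibria: they do not mix. *NeurIPS*, 2020.
- S. Hart and Y. Mansour. How long to equilibrium? *Games Econ. Behav.*, 2010.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- M. Liu, G. Farina and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
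- A. McLennan. The expected number of Nash equilibria of a normal form game. *Econometrica*, 2005.
- L. Meng, Y. Zhang, S. Yang, W. Li, T. Ding and Y. Gao. A faster parameter-free regret matching algorithm. 2026.
- A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.
- A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.
- J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
- L. Pastur. On the spectrum of random matrices. *Theor. Math. Phys.*, 1972.
- Y. Rinott and M. Scarsini. On the number of pure strategy Nash equilibria in random games. *Games Econ. Behav.*, 2000.
- J. Sanders, J. D. Farmer and T. Galla. The prevalence of chaotic dynamics in games with many players. *Sci. Rep.*, 2018.
- A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
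- P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- B. H. Zhang, I. Anagnostides and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.

# A PROOF OF THEOREM 4.1

**Conventions.** The letters $C,c$ denote positive constants, and $L$ denotes a fixed power of $\log N$. They may change from line to line. "W.o.p." means with probability $1-N^{-\omega(1)}$. Rounding is absorbed by the error terms below. We use three standard Gaussian facts.

* **(G1)** (Dudley's bound and concentration.) Suppose a centered Gaussian process on a subset of $[-N,N]^{NL}$ is $N^C$-Lipschitz in $L^2$ and has standard deviation at most $s/\sqrt N$, with $s\ge N^{-C}$. Then w.o.p. its supremum is at most $Ls$. In particular, the first three derivatives of $F$ have norm at most $L$ on $|z|\le C$.
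* **(G2)** (Sudakov–Fernique and concentration.) Let $p\le2$, $\eta\ge1/N$, $S_j\succeq\sqrt\eta\,I$ and $\operatorname{tr}S_j^{-2}\le NL$. A centered Gaussian tensor $X$ with covariance at most $(L/N)I$ satisfies, w.o.p. and for all $w_j$,
$$|S_0^{-1}X[w_1,\dots,w_p]|\le L\eta^{-p/2}\prod_j|S_jw_j|.$$
* **(G3)** (Sankar et al., 2006.) If $M$ is a fixed $k\times k$ matrix and $Z$ has independent $N(0,s^2)$ entries, then $\Pr(|(M+Z)^{-1}|\ge x)\le2.35\sqrt k/(sx)$.

The theorem reduces to a statement about one trial.

**Lemma A.1.** *[Proof is in Section A.1.] The following holds with probability at least $\exp(-C(\log\log N)^6)$. All points of a trial have sup norm at most $N^{-0.4}$, and Newton's method from $\hat z$ converges to a zero of $F$ with error at most $N^{-1/2}2^{-2^j}$ after $j$ steps. The convergence persists if $F$ is perturbed by $N^{-50}$ in $C^2$.*

*Proof of Theorem 4.1.* W.o.p., any two base points differ for at least $n/3$ players. Let $k=\lceil\log^2N\rceil$. At one base point, the nonzero Taylor coefficients of $F$ are independent and identically distributed. Each is the inner product of a payoff tensor with a product of unit vectors. Hence coefficients of degree at most $k$ at different base points have correlation at most $e^{-c(n/3-2k-1)}$.

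There are $e^{o(n)}$ such coefficients, so their joint law is within $o(1)$ in total variation of a product law. By (G1), the terms of higher degree are smaller than $N^{-200}$ in $C^2$ on $|z|\le C$. Thus the $R$ fields can be coupled to independent copies within $2N^{-200}$. After rounding, each trial makes the same choices on its field and on its copy, except with probability $N^{-50}$. By Lemma A.1, some trial succeeds with probability $1-o(1)$.

Since $F$ is affine in each coordinate, $N+1$ rounds give a Jacobian exactly. A trial uses $O(\log N)$ Jacobians and decompositions. Finally $dg\le CN|F|$, so $O(\log\log(N/\varepsilon))$ Newton steps suffice. ∎

## A.1 PROOF OF LEMMA A.1

We first state five lemmas. Let $B_t,P_t$ be the values used in line 7, and put
$$A_t=P_tB_t|_{W_t},\qquad\zeta_t=P_t(r_t+B_t\delta_t).$$
The Lagrange condition gives
$$\langle\zeta_t,A_tw\rangle=0\quad\text{for all }w\in W_{t+1}.\tag2$$

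Call the steps *flat* if $|u_t|_\infty\le\phi_t$, where $\phi_t=N^{-1/2}\log^3N$ for $t<T_1$ and $\phi_t=N^{-0.49}$ afterwards. The *history* consists of the values taken by $B$ and $r_t$ so far, and the grid shifts. It does not reveal the $\Xi_t$ separately.

**Lemma A.2.** *[Proof is in Section A.2.] While the steps are flat, there are standard $g_t$ and $G_t$, independent of each other and of the past, such that w.o.p.:*

1. *$F(z_{t+1})=F(z_t)+B_t\delta_t+\sqrt{\nu_t}\,g_t$, with error $L\phi_t^2\sqrt{q_t}$ for $t<T_1$ and $L\phi_t^2q_t$ afterwards.*
2. *Line 3 at time $t+1$ adds $\sqrt{\tau_t}\,\mathcal C_{t+1}G_t$, with error $L\phi_t^2\sqrt{q_t}$.*
3. *$(I-\mathcal C_{t+1})G_t=\sum_{s\le t}\gamma_{t,s}u_s^\top$, with error $L\phi_t^2$. The $\gamma_{t,s}$ are independent standard vectors, independent of the entire run.*

*For $t<T_2$, the variables $g_t$ and $\mathcal C_{t+1}G_t$ are known at time $t+1$, and*
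$$\tau_t=\kappa v_t,\qquad \nu_t=\Lambda_t(e^{q_t}-1-q_t)+(1-\kappa)q_tv_{t-1}.$$
*For $t\ge T_2$ we have $\nu_t\asymp q_{T_2}q_t$. The initial readings count as $t=-1$. For $t<T_1$, $L$ does not depend on $a_0,a_1$.*

Let $\mathcal F'$ be generated by the history at time $T_2$ and the later vectors $P^{(2)}r_t$. It determines all steps. Let $\mathcal F''$ be generated by the whole history and $F(z_{T_3})$.

**Lemma A.3.** *[Proof is in Section A.2.] Suppose the steps are flat.*

1. *Given the history before line 5, the rows of $(y_s/\sqrt{q_s})_{s<T_1}$ are independent Gaussians with covariance at least $(c/N)I$.*
2. *Given $\mathcal F'$, the vector $\Pi_{\mathcal D}F(z_{T_3})$ is Gaussian with covariance $\asymp(q_{T_2}^2/N)I$.*
3. *Given $\mathcal F''$, the off-diagonal blocks of $DF(z_{T_3})$ are jointly Gaussian with covariance at least $(cq_{T_2}/N)I$.*

Define
$$R_t(\eta)=(A_tA_t^\top+\eta^2)^{-1},\qquad\rho_t(\eta)=\frac\eta N\operatorname{tr}R_t(\eta),\qquad[y]_t^2=\sup_{\eta\ge q_t/10}\eta\langle y,R_t(\eta)y\rangle.$$

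**Lemma A.4.** *[Proof is in Section A.3.] Run the trial through time $T_1$ with line 5 omitted. W.o.p. the steps are flat. Moreover, for $t_0\le t\le T_1$ and $\eta\ge q_t/10$:*

1. *$|\zeta_t|^2\le0.9q_t^3$, $[P_tr_t]_t\le Cq_t$ and $\rho_t(\eta)\le1+10^{-5}$. If $\eta\le\bar q+20q_t$, then also $\rho_t(\eta)\ge1-10^{-5}$.*
2. *For $w\in W_t$, we have $\eta|w|_\infty^2\le C(|A_tw|^2+\eta^2|w|^2)$.*
3. *For any given vector $y$ known at time $s\le t$, we have $[y]_t\le C[y]_s$.*

Comparing $\rho_t(\eta)$ with $\rho_t(\eta/10)$ in part 1 shows that
$$A_t\text{ has }\Theta(N\eta)\text{ singular values below }\eta,\qquad q_t\le\eta\le\bar q.\tag3$$

Now let $A$ be $B|_{W_{T_1}}$ just before line 5. Put $W=W_{T_1}$, $q=q_{T_1}$ and $\eta_*=Kq$, where $K$ is a power of $\log N$. For $v=w+\sum_{s<T_1}\alpha_su_s$ with $w\in W$, define
$$\|v\|_+^2=|(A^\top A+\eta_*^2)^{1/4}w|^2+\sum_s\max(q_s,\eta_*)\alpha_s^2,\qquad\|y\|_-=|(AA^\top+\eta_*^2)^{-1/4}y|,$$
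and $\mathcal Jv=Aw+\sum_s\alpha_sy_s$. For maps, $\|\cdot\|$ is the norm from $\|\cdot\|_+$ to $\|\cdot\|_-$. Let $V_-$ be spanned by the left singular vectors of $A$ with singular value in $[0,\eta_*]$. Let $V_+$ be spanned by the corresponding right singular vectors and by the $u_s$ with $q_s<\eta_*$.

**Lemma A.5.** *[Proof is in Section A.4.] W.o.p., with $L$ independent of $K$ and $a_0$:*

1. *$\|\mathcal J\|\le L$ and $\|v\|_+\le L(\|\mathcal Jv\|_-+\sqrt{\eta_*}\,|\Pi_{V_+}v|)$. Also $|w|_\infty\le L\|w\|_+$ on $W$.*
2. *$\|DF(z_{T_1})-\mathcal J\|$ and $\|B_{T_1}|_W-A\|$ are at most $L/\sqrt K$.*
3. *If $|z-z_{T_1}|\le C\sqrt q$, then $\|D^2F(z)\|\le L/\eta_*$. If one argument lies in $\operatorname{span}\{u_s:s<T_0\}$, the bound improves to $L/\sqrt{q_{T_0}\eta_*}$.*

The last bound is what allows the old directions to be recovered.

**Lemma A.6.** *[Proof is in Section A.5.] Let $K$ be a sufficiently large power of $\log N$. There is an event $\mathcal E\in\mathcal F'$ of probability $1-o(1)$ on which the steps are flat, $\dim\mathcal D\le CN\sigma$, and w.o.p.*
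$$\|z_{T_3}-z_{T_1}\|_+\le L\sqrt{\eta_*q},\qquad\|P^{(2)}F(z_{T_3})\|_-\le L\sqrt{qq_{T_3}}.$$
*Here $L$ is independent of $K$ and $a_0$. Moreover, $|\Pi_{\mathcal D}F(z_{T_3})|\le C\sigma\sqrt{q_{T_2}}$ with probability $1-o(1)$.*

*Proof of Lemma A.1.* Fix $K$ so large that perturbations of size $L/\sqrt K$ can be absorbed in Lemma A.5(1). From now on $L$ may depend on $K$ and $a_1$, but not on $a_0$.

*The discarded equations.* Put $m=Nq_{T_2}\asymp(\log\log N)^2$, so that $\dim\mathcal D\le Cm^2$. Measure $\Pi_{\mathcal D}F(z_{T_3})$ in units of $q_{T_2}/\sqrt N$. By Lemma A.3(2), it is conditionally Gaussian with covariance $\asymp I$. By Lemma A.6, its conditional mean has norm at most $Cm^{3/2}$ on most of $\mathcal E$. Its density near the origin is then at least $e^{-Cm^3}$. So with probability at least $e^{-C'm^3}$, the event $\mathcal E$ occurs and
$$|\Pi_{\mathcal D}F(z_{T_3})|\le q\sqrt{q_{T_3}}.\tag4$$
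This event belongs to $\mathcal F''$. Its probability is $N^{-o(1)}$, so w.o.p. statements remain valid after conditioning on it.

*The Jacobian.* Let $J=DF(z_{T_3})$. By Lemma A.3(3), given $\mathcal F''$ we may write $J=J'+Z^\circ$. Here $Z:V_+\to V_-$ has independent $N(0,cq_{T_2}/N)$ entries, is independent of $J'$, and is extended by zero. The matrix $Z^\circ$ is $Z$ with its diagonal blocks erased.

Unit vectors in $V_+$ have sup norm at most $LN^{-1/2}$. Hence $|Z-Z^\circ|\le LN^{-3/2}$, and so $\|Z-Z^\circ\|\le LN^{-1/2}$. Lemmas A.5 and A.6, with (G2) for $Z^\circ$, show that $J'-\mathcal J$ is a perturbation of the absorbable size. Therefore $J'$ is bounded below by $1/L$ on $V_+^\perp$.

Let $H$ be the quotient of $(\mathbb R^N,\|\cdot\|_-)$ by $J'V_+^\perp$. Its dimension is $\dim V_+\le L$. On the singular values above $\eta_*$, the map $A$ is an isomorphism of distortion at most 2. A Neumann series therefore writes every $y$ as $J'v+e$ with $v\in V_+^\perp$, $e\in V_-$ and $\|e\|_-\le C\|y\|_-$.

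It follows that the map $V_+\to H$ induced by $J'+Z$ is a fixed matrix plus a Gaussian matrix of covariance at least $I/L$. By (G3), its inverse has norm at most $L$ with probability at least $3/4$. Since $Z$ vanishes on $V_+^\perp$, this gives $\|J^{-1}\|\le L$.

*The old directions.* Write $\hat z=z_{T_3}+v$. Line 8 gives
$$F(z_{T_3})+DF(z_{T_1})v=P^{(1)}F(z_{T_3}).$$
By (4) and Lemma A.6, the right side has $\|\cdot\|_-$ norm at most $L\sqrt{qq_{T_3}}$. We also have $\|F(z_{T_1})\|_-\le Lq$, by Lemma A.4(1) and (10) below. Taylor's formula then gives $\|F(z_{T_3})\|_-\le L\eta_*$, so $\|v\|_+\le L\eta_*$ by Lemma A.5(1). The improved bound in Lemma A.5(3) yields
$$\|F(\hat z)\|_-\le L\eta_*\Big(\sqrt{q_{T_3}/\eta_*}+\sqrt{\eta_*/q_{T_0}}\Big),\qquad\|DF(\hat z)-J\|\le L\sqrt{\eta_*/q_{T_0}}.$$
For large $a_0$, both square roots are smaller than any prescribed negative power of $\log N$. Then
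$$\|DF(\hat z)^{-1}\|^2\cdot\frac L{\eta_*}\cdot\|F(\hat z)\|_-=o(1),$$
and the first Newton step has $\|\cdot\|_+$ norm $o(1/N)$. The Newton–Kantorovich theorem gives the stated convergence. Our norms are within a factor $N$ of the Euclidean norm, so perturbations of size $N^{-50}$ are harmless. ∎

## A.2 PROOFS OF LEMMAS A.2 AND A.3

Each observation is a linear functional of the field and the noises, chosen according to the past. Conditional laws are therefore those for deterministic steps, evaluated at the realized steps. Fix flat $u_0,\dots,u_t$ with span $U$, and put $\phi=\phi_t$. Fix a coordinate $k$ of player $i$, and multiply its field and noises by $\sqrt N$.

**The ideal model.** Replace (1) by $\Lambda_0e^{\langle z,z'\rangle}$, replace $\mathcal C_s$ by restriction to $W_s$, and let the noises be isotropic. The parts of the field of degree $0$, $1$ and at least $2$ in the variables of $W_t$ are then independent.

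For a unit vector $w\in W_t$, the sequence $\partial_wF_k(z_s)$, $s\le t$, has independent increments and variances $\Lambda_s$. Orthogonal vectors $w$ give independent sequences. Line 3 is the Kalman filter for this sequence. Its update at time $t$ has variance $\kappa v_{t-1}$ and is independent of the past. With $X_t=DF(z_t)-B_t$, the error $(X_tw)_k$ has variance $(1-\kappa)v_{t-1}$ and is independent of the history.

Next, $F(z_{t+1})-F(z_t)-B_t\delta_t$ is $X_t\delta_t$ plus the part of degree at least 2 along $u_t$. It is independent of the past and has variance $\nu_t$. After time $T_2$ the filter is frozen and $(X_tw)_k$ has variance $\asymp q_{T_2}$, which gives the second formula for $\nu_t$.

Call the updates and these value differences, scaled to unit variance, the *innovations*. In the ideal model they are orthonormal.

**Comparison.** An *elementary variable* is a derivative of $F_k$ of order at most 2 at a bounded point of $U$, taken along unit vectors of $U$ and at most one unit vector of $W_{t+1,i}$. Noise entries along such vectors also count. A *combination* is a sum or integral of elementary variables with total weight at most $L$. By Taylor's formula and the filter recursion, the innovations are combinations. So are the variables $(X_tu_s)_k/\sqrt{q_s}$.

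The kernel (1) equals $\Lambda_0e^{\langle z,z'\rangle-\Delta}$, where, with $t_j=\langle z_j,z_j'\rangle$,
$$\Delta=t_i+\sum_{j\ne i}\big(t_j-\log(1+t_j)\big).$$
Differentiate $\Delta$ as prescribed by two elementary variables. The term $t_i$ contributes zero or $O(L\phi^2)$. Every other summand is bounded by a product of at least four block norms, at most two of which come from vectors outside $U$. Bound two flat factors by $L\phi$ and apply Cauchy–Schwarz to two others. This shows that
$$\text{covariances of combinations differ from their ideal values by at most }L\phi^2.\tag5$$
If one variable is instead a second derivative along two vectors of $W_{t+1,i}$, the same argument gives the error $L\phi$.

Let $u_{s,-i}$ be $u_s$ with block $i$ erased. Gram–Schmidt turns these vectors into
$$\tilde u_s=u_{s,-i}+\sum_rO(L\phi^2)u_{r,-i},\qquad W_{s,i}=W_{s+1,i}\oplus\mathbb R\tilde u_s.$$
Neither $F_k$ nor row $k$ of $B$ involves block $i$. So replacing $\tilde u_s$ by $u_s$ in an update is covered by (5). In a value innovation, this replacement adds $\sum_sO(L\phi^2)(X_tu_s)_k/\sqrt{q_t}$.

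Before line 5, this extra term has standard deviation at most $L\phi^2/\sqrt{q_t}\le L\phi$. Line 5 sets $X_{T_1}u_s=0$, so afterwards it is at most $L\phi^2$. In the ideal model it is uncorrelated with the next update.

Thus the innovations before line 5 have Gram matrix $I+O(L\phi)$.

**Proof of Lemma A.3(1).** We use the following elementary principle. Suppose that for every $b$ there is a shift of the field and noises, of Cameron–Martin norm at most $C|b|$, which fixes all observations and moves a vector $Y$ by $b$. Then the conditional covariance of $Y$ is at least $C^{-2}I$.

In the ideal model, add to the field
$$\sum_{s<T_1}b_s\langle u_s,z\rangle\big(\langle u_s,z\rangle-\sqrt{q_s}\big).$$
This function vanishes at every $z_t$. Its gradient on $W_t$ at $z_t$ is $-\sum_{s\ge t}b_s\sqrt{q_s}u_s$. Shifting the noises cancels these gradients at squared cost $C\sum_t\sum_{s\ge t}b_s^2q_s/q_t\le C|b|^2$. The shift moves $y_s/\sqrt{q_s}$ by $b_s$. The Gram matrix is well conditioned, so (5) transfers the covariance bound to the true model.

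**Proof of Lemma A.2.** By the bound just proved, the Gram matrix stays at least $I/L$ when we append the variables $(X_{T_1}u_s)_k/\sqrt{q_s}$ revealed in line 5. So given the past, a new innovation has covariance $I+O(e)$, and its conditional mean is a Gaussian variable of standard deviation $O(e)$. Here $e=L\phi^2$, except that $e=L\phi^2/\sqrt{q_t}$ for value innovations before $T_1$. The conditional covariance between a new update and a new value innovation is $O(L\phi^2)$.

Apply (G1) to the conditional means, indexed by the steps and by unit test vectors. This bounds their operator norms by $Le$, uniformly over flat steps. Whitening the centered parts row by row, updates first, defines $\mathcal C_{t+1}G_t$ and $g_t$ with the stated errors.

Complete row $k$ of $G_t$ by adding $\sum_{s\le t}(\gamma_{t,s})_k\tilde u_s$, with fresh standard vectors $\gamma_{t,s}$. Replacing $\tilde u_s$ by $u_s$ changes this matrix by diagonal blocks with entries at most $L\phi/\sqrt N$, and by a matrix of Frobenius norm $L\phi^2$. This proves part 3.

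**Proof of Lemma A.3(2) and (3).** Given the history at time $T_2$, the later value innovations and the $\xi_t$ have joint covariance $(1+o(1))I$. The σ-field $\mathcal F'$ sees only their $P^{(2)}$ components. Since $\sum_{t\ge T_2}\nu_t\asymp q_{T_2}^2$, part 2 follows.

For part 3, use the shift $\langle u_{T_2},z\rangle\langle b,z-z_{T_3}\rangle$ in the ideal model. It vanishes at $z_0,\dots,z_{T_2}$ and at $z_{T_3}$, and it leaves the $y_s$ unchanged. Shifting $\Xi_t$ and $\xi_t$ cancels its effect on all other observations at squared cost
$$C\sum_t\langle b,z_t-z_{T_3}\rangle^2/q_t\le C|b|^2.$$
It moves the final gradient by $\sqrt{q_{T_2}}\,b$. The observations still have Gram matrix at least $I/L$, so the comparison applies again. ∎

## A.3 PROOF OF LEMMA A.4

We need one resolvent estimate. For a map $M:W\to V$ between subspaces of $\mathbb R^N$, put
$$\mathcal G_M(\eta)=\begin{pmatrix}\eta&M\\-M^\top&\eta\end{pmatrix}^{-1},\qquad\rho_M(\eta)=\frac\eta N\operatorname{tr}(MM^\top+\eta^2)^{-1}.$$
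The matrix $\mathcal G_M$ is normal, and $\langle x,\mathcal G_Mx\rangle=\eta|\mathcal G_Mx|^2$. Its diagonal blocks are $\eta(MM^\top+\eta^2)^{-1}$ and $\eta(M^\top M+\eta^2)^{-1}$. Its lower left block is $M^\top(MM^\top+\eta^2)^{-1}$.

**Lemma A.7.** *[Proof is in Section A.6.] Let $M'=M+\sqrt\tau\,\Pi_VG|_W$ with $G$ standard. Suppose $\tau\le C\eta$ and $\rho_M\le C$ on $[\eta,\infty)$. For $p\ge1$, put*
$$\omega=\eta+\tau\,\mathbb E\rho_{M'}(\eta),\qquad\epsilon=C'\Big(\sqrt{\frac p{N\eta}}+\frac{|\dim V-\dim W|}{N\eta}\Big),$$
*and suppose $\epsilon\le1$. For fixed $x,y$, with probability $1-Ce^{-p}$,*
$$\big|\langle x,(\mathcal G_{M'}(\eta)-\mathcal G_M(\omega))y\rangle\big|\le\epsilon\sqrt{\langle x,\mathcal G_M(\omega)x\rangle\langle y,\mathcal G_M(\omega)y\rangle}.$$
*With the same probability, and also in expectation, $\rho_{M'}(\eta)=(1\pm\epsilon)\rho_M(\omega)$.*

We argue by induction on $t$. Apply Lemma A.7 with $M=A_t|_{W_{t+1}}$. By Lemma A.2, $M'=A_{t+1}$ and $P_tr_{t+1}=\zeta_t+\sqrt{\nu_t}P_tg_t$, up to errors that are negligible once $a_1$ is large.

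Taking $p=\sqrt{N\eta}$ gives relative errors $\epsilon_t=C(Nq_t)^{-1/4}$, and $\sum_t\epsilon_t=o(1)$. The estimates hold for all $\eta\ge q_{t+1}/10$ by a union bound. For traces and quadratic forms, monotonicity lets us use a grid of ratio $1+(N\eta)^{-1/4}$. For bilinear forms, which we need only before $T_1$, we use a polynomially fine grid.

By (2), $\mathcal G_M(\omega)\zeta_t=\zeta_t/\omega$. Gaussian concentration for $g_t$ therefore gives
$$\Phi(\eta^2):=\min_{\delta\in W_{t+1}}\Big(|P_tr_{t+1}+A_{t+1}\delta|^2+\eta^2|\delta|^2\Big)=\frac\eta\omega|\zeta_t|^2+\eta\nu_t\rho_M(\omega)+o(\eta q_t^2).\tag6$$
The function $\lambda\mapsto\Phi(\lambda)-\lambda q_{t+1}$ is concave. Suppose its maximum is at $\lambda=\eta_{t+1}^2>0$. Then differentiation shows that
$$\delta_{t+1}=-A_{t+1}^\top R_{t+1}(\eta_{t+1})P_tr_{t+1},\qquad\zeta_{t+1}=\eta_{t+1}^2R_{t+1}(\eta_{t+1})P_tr_{t+1},\tag7$$
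and that the maximum equals $|\zeta_{t+1}|^2$.

**The first $t_0$ steps.** There are boundedly many, and $A_t$ obeys the quarter-circle law with variance $\sum_{s<t}\tau_s$. The right side of (6) vanishes at $\eta=0$ and grows linearly there. So $c\le\eta_t\le C$ and $|\zeta_t|\le|r_t|$. Consequently
$$|\zeta_{t_0}|^2\le\Lambda_0+\sum_{0\le t<t_0}\nu_t+o(1)\le C_0h\le0.9\,\bar q^3,$$
with $C_0$ absolute. The variance at time $t_0$ is $1-O(\bar q)$. This gives part 1 at $t_0$, with room to spare in the bounds on $\rho$.

**Part 1.** Our constants make $\tau_t/q_t$ and $2\nu_t/q_t^2$ as close to 1 as we wish. Deleting a column changes $\rho$ by $O(1/(N\eta))$. Since $\eta\rho(\eta)$ increases and $\rho(\eta)/\eta$ decreases, the relation $\omega=\eta+(1+o(1))\tau_t\rho_t(\omega)$ gives
$$q_t\le\omega\le\eta+1.1q_t\qquad(\eta\ge q_{t+1}/10).$$
Both bounds on $\rho$ thus propagate, with total loss $o(1)$. Equation (6) gives $[P_tr_{t+1}]_{t+1}\le Cq_{t+1}$.

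Write $\eta=xq_t$ and $|\zeta_t|^2=\mu q_t^3$ with $\mu\le1$. For $x\in[0.1,0.6]$, the quantity $(\Phi(\eta^2)-\eta^2q_{t+1})/q_t^3$ is within $10^{-3}$ of
$$f(x)=\frac{\mu x}{1+x}+\frac x2-0.9x^2.$$
We have $f'\ge0.14$ on $[0.1,0.2]$ and $f'\le-0.07$ on $[0.55,0.6]$. Also $f\le1.5x-0.9x^2\le0.625$. Concavity now gives
$$q_{t+1}/10\le\eta_{t+1}\le\tfrac23q_{t+1},\qquad|\zeta_{t+1}|^2\le0.626\,q_t^3\le0.9\,q_{t+1}^3.\tag8$$

**Part 2 and flatness.** Part 2 says that $\langle e,\mathcal G_{A_t}(\eta)e\rangle\le C$ whenever $e$ is the projection of a coordinate vector onto $W_t$. It is trivial at constant scales. It survives restriction to a subspace, and Lemma A.7 propagates it with factor $1+\epsilon_t$.

By (7), a coordinate of $\delta_{t+1}$ is $-\langle e,\mathcal G_{M'}(\eta_{t+1})r_{t+1}\rangle$. Use Lemma A.7 with $p=\log^2N$. Replacing $\mathcal G_{M'}$ by $\mathcal G_M$ costs $C\log N\sqrt{q_t/N}$. The term $\zeta_t$ then contributes zero, and $\sqrt{\nu_t}g_t$ contributes a Gaussian of variance $Cq_t/N$. The errors of Lemma A.2 contribute $L/N\le\sqrt{q_t/N}$. So $u_{t+1}$ is flat.

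**Part 3.** We may assume $s>t_0$. Put $a=A_tu_t=(\zeta_t-r_t)/\sqrt{q_t}$. Deleting $u_t$ increases $\omega\langle y,R_t(\omega)y\rangle$ by
$$\frac{\omega\langle y,R_t(\omega)a\rangle^2}{\omega^2\langle u_t,(A_t^\top A_t+\omega^2)^{-1}u_t\rangle}.\tag9$$
By (7) and $[r_t]_t\le Cq_t$, at most half of $|\delta_t|^2$ lies on singular values above $C'q_t$. So the denominator is at least $c$.

Let $c_t=q_t^{-1}\sup_{\eta\ge q_t/10}\eta|\langle y,R_t(\eta)r_t\rangle|$. Then $c_t\le C[y]_t$. By (7),
$$\sqrt{q_t}\,R_t(\omega)a=\eta_t^2\,\frac{R_t(\eta_t)-R_t(\omega)}{\omega^2-\eta_t^2}\,r_t-R_t(\omega)r_t.$$
Since $\omega\ge q_t\ge\frac32\eta_t$, the increase (9) is at most $Cc_t^2$. Equations (7) and (8) also give $|\langle y,\zeta_t\rangle|\le\frac23q_t^2c_t$. Lemma A.7 now yields
$$[y]_{t+1}^2\le(1+\epsilon_t)\big([y]_t^2+Cc_t^2\big),\qquad c_{t+1}\le\tfrac34c_t+C\epsilon_t[y]_t.$$
Since $\sum_t\epsilon_t=o(1)$, these recursions give $[y]_t\le C[y]_s$. ∎

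## A.4 PROOF OF LEMMA A.5

Define $\|\cdot\|_{\pm,t}$ like $\|\cdot\|_\pm$, using $A_t$ and a scale $\eta\in[q_t,\bar q]$. For bounded $x$,
$$(x^2+\eta^2)^{-1/2}\asymp\int_\eta^1\frac{d\omega}{x^2+\omega^2}.\tag{10}$$
Hence $\|y\|_{-,t}\le L[y]_t$. Conversely, $[y]_t\le C\|y\|_{-,t}$ when $\eta=q_t$. Together with Lemma A.4, (10) also gives the trace condition in (G2) and the bound $|w|_\infty\le L\|w\|_+$.

**Past increments behave like fresh ones.** We claim that
$$\|(\mathcal C_{r+1}G_r)w\|_{-,t}\le L\eta^{-1/2}\|w\|_{+,t}\qquad(r<t,\ w\in W_t).\tag{11}$$
Let $\tilde J=\sum_{r<t}\sqrt{\tau_r}G_r$, and mark the norms it defines with a tilde. By Lemma A.2, up to an error $L/N$,
$$\tilde J|_{W_t}=A_t,\qquad\tilde Ju_s=a_s+\gamma_s\quad(s<t).$$
Here $a_s=A_su_s$, and the $\gamma_s$ are independent Gaussian vectors of covariance $\asymp(q_s/N)I$, independent of the run. By interlacing, the trace condition holds for $\tilde J$.

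Each $G_r$ is a bounded multiple of $\tilde J$ plus a Gaussian matrix independent of $\tilde J$. So (G2) gives (11) in the tilde norms. Operator concavity of the square root gives $\|w\|_+^\sim\le C\|w\|_{+,t}$ on $W_t$. It remains to compare the left norms on the vector $y=(\mathcal C_{r+1}G_r)w$, where $w$ maximizes the ratio in (11). This vector is independent of the $\gamma_s$.

Fix $\omega\in[\eta,\bar q]$ and write $|y|_\omega^2=\omega\langle y,R_t(\omega)y\rangle$. By Woodbury's identity,
$$\omega\langle y,(\tilde J\tilde J^\top+\omega^2)^{-1}y\rangle\ge c\min_\beta\Big|y-\sum_s\beta_s\frac{a_s+\gamma_s}{\sqrt{q_s}}\Big|_\omega^2.$$
Since $[a_s]_s\le C\sqrt{q_s}$, Lemma A.4(3) gives $|a_s|_\omega\le C\sqrt{q_s}$. The vectors $\gamma_s/\sqrt{q_s}$ have $|\cdot|_\omega\asymp1$. Their inner products with each other, with the $a_r/\sqrt{q_r}$ and with $y/|y|_\omega$ are at most $L/\sqrt{N\omega}$.

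The norm being minimized is therefore at least both
$$|y|_\omega-L|\beta|\qquad\text{and}\qquad c|\beta|-L|y|_\omega/\sqrt{N\omega}.$$
So it is at least $|y|_\omega/L$. For $\omega\ge\bar q$ the comparison is trivial. Integrating with (10) proves (11).

By (7), $\|u_t\|_{+,t}\le L\sqrt{q_t}$ when $\eta=q_t$. Then (11) gives $[(\mathcal C_{r+1}G_r)u_t]_t\le L$. Also $[g_t]_{t+1}\le C$. Lemma A.4(3) carries these bounds to time $T_1$:
$$\|g_t\|_-\le L,\qquad\|G_ru_t\|_-\le L\qquad(r<t<T_1).\tag{12}$$

**Derivatives of $F$.** Take a combination as in Section A.2, with the same coefficients in every row, and with $p\in\{0,1\}$ free arguments in $W$. Alternatively, take $p=2$ and $D^2F(z_{T_1})$ on $W\times W$. We claim that
$$\text{its norm is at most }L\eta_*^{-p/2}.\tag{13}$$

Condition on the history before line 5. The centered part satisfies (13) by (G2). In the ideal model, the conditional mean is as follows, with coefficients at most $L$:

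* for $p=0$, a linear combination of the vectors in (12);
* for $p=1$, a linear combination of the $G_r|_W$;
* for $p=2$, zero.

By (5) and (G1), the true conditional mean differs from this by $LN^{-1/2}$ in operator norm. Passing from $W_{T_1,i}$ to $W$ costs the same amount, because $\langle u_{s,-i},w\rangle=-\langle u_{s,i},w_i\rangle$. In our norms this error is at most $LN^{-1/2}\eta_*^{-(p+1)/2}\le L\eta_*^{-p/2}$. So (11) and (12) prove (13).

Apply (13) to the three blocks of $D^2F(z_{T_1})$ given by $W$ and $\operatorname{span}\{u_s\}$. A vector in $\operatorname{span}\{u_s\}$ has $|v|\le\eta_*^{-1/2}\|v\|_+$, and one in $\operatorname{span}\{u_s:s<T_0\}$ has $|v|\le q_{T_0}^{-1/2}\|v\|_+$. This gives part 3 at $z_{T_1}$. Moving by $C\sqrt q$ changes $D^2F$ by $L\sqrt q$ in operator norm, which preserves the bounds.

**Parts 1 and 2.** Let $X=DF(z_{T_1})-B$ before line 5. We have $y_s=a_s+Xu_s$, so (13) gives $\|y_s\|_-\le L\sqrt{q_s}$. Hence $\|\mathcal J\|\le L$.

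By (3), $\dim V_-\asymp N\eta_*\gg T_1$. Apply Lemma A.3(1) after projecting away the conditional means of the $y_s$. The smallest singular value of a tall Gaussian matrix then gives
$$\Big\|\Pi_{V_-}\sum_s\alpha_sy_s\Big\|_-^2\ge c\sum_sq_s\alpha_s^2.$$
Projecting $\mathcal Jv$ onto $V_-$ therefore bounds the $\alpha$ part of $v$ as required. The bound $\|w\|_+\le C(\|Aw\|_-+\sqrt{\eta_*}|\Pi_{V_+}w|)$ completes part 1.

By (13), $\|\mathcal C_{T_1}X|_W\|\le L\sqrt{q/\eta_*}$. Put $E=(I-\mathcal C_{T_1})X|_W=B_{T_1}|_W-A$. Row $k$ of $E$ is $\sum_s\beta_{ks}u_{s,-i}$, with $\sum_{k,s}\beta_{ks}^2\le L$. Hence
$$|Ew|\le LN^{-1/2}|w|_\infty.\tag{14}$$
This gives $\|E\|\le L/\sqrt{N\eta_*}$, and part 2 follows. ∎

## A.5 PROOF OF LEMMA A.6

**From $T_1$ to $T_2$.** By (14) and Lemma A.4(2),
$$|Ew|^2=o\big(|Aw|^2+\eta^2|w|^2\big)\qquad(\eta\ge q/10).$$
So adding $E$ changes $\rho$ by a factor $1+o(1)$. Applying $P^{(1)}$ changes it by $o(1)$. The step that would have been taken without line 5 is flat, so $E$ changes its residual by $L\sqrt q/N=o(q^{3/2})$. Hence $|\zeta_{T_1}|^2\le q^3$.

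From now on, the range of $P$ and $W_t$ differ in dimension by $t-T_0=O(\log\log N)$. This is at most $(Nq_t)^{3/4}$ up to time $T_2$. While the steps are flat, the proof of Lemma A.4(1) therefore continues unchanged. Its total failure probability is $o(1)$. Thus Lemma A.4(1) and (3) hold at $T_2$ before line 6. In particular, $\dim\mathcal D\asymp N\sigma\gg\log\log N$.

**From $T_2$ to $T_3$.** Let $m=Nq_{T_2}$. Let $S_t=A_tA_t^\top$ on the range of $P^{(2)}$, and put $S=S_{T_2}$. Since $S\succeq\sigma^2I$, the bounds at scale $\sigma$ give
$$\operatorname{tr}S^{-1}\le CN/\sigma,\qquad\langle P^{(2)}r_{T_2},S^{-1}P^{(2)}r_{T_2}\rangle\le Cq_{T_2}/m.$$
We show by induction that
$$S_t\succeq S/2,\qquad\langle P^{(2)}r_t,S^{-1}P^{(2)}r_t\rangle\le Cq_t/m.\tag{15}$$

Given (15), the least-norm solution of $A_t\delta=-P^{(2)}r_t$ is shorter than $\sqrt{q_t}$. The map $A_t$ also has a kernel, so $\zeta_t=0$. Then
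$$S_{t+1}=S_t-q_t^{-1}(P^{(2)}r_t)(P^{(2)}r_t)^\top\succeq S_t-(C/m)S.$$
There are only $O(\log\log N)=o(m)$ steps, so the first bound persists.

Up to a negligible error, $P^{(2)}r_{t+1}$ is the projection of a linear combination of $g_t,\xi_t,\xi_{t+1}$ with coefficients $O(\sqrt{q_{T_2}q_t})$. Gaussian concentration gives the second bound in (15), with failure probability $e^{-cN\sigma}$. The same representation and (G2) give $\|P^{(2)}F(z_{T_3})\|_-\le L\sqrt{qq_{T_3}}$.

Again up to a negligible error,
$$\Pi_{\mathcal D}F(z_{T_3})=\Pi_{\mathcal D}r_{T_2}+\Pi_{\mathcal D}B_{T_2}(z_{T_3}-z_{T_2})+\sum_{t\ge T_2}\sqrt{\nu_t}\,\Pi_{\mathcal D}g_t.$$
Each term is at most $C\sigma\sqrt{q_{T_2}}$ with probability $1-o(1)$. The three bounds use $[P^{(1)}r_{T_2}]_{T_2}\le Cq_{T_2}$, the definition of $\mathcal D$, and $\dim\mathcal D\le CN\sigma$, respectively.

**Flatness.** For $T_1\le t<T_3$, the preceding formulas show that
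$$B_t\delta_t\in y+\operatorname{span}\{y_s:s<T_0\}\qquad\text{for some }y\text{ with }\|y\|_-\le L\sqrt{qq_t}.$$
Indeed, $y$ is a sum of terms of three kinds: Gaussian vectors bounded by (G2), vectors of Euclidean norm $O(q\sqrt{q_t})$, and $r_{T_1}$ when $t=T_1$.

Lemmas A.2 and A.5(2), with (G2), give $\|B_t|_W-A\|\le L/\sqrt K$. For large $K$, Lemma A.5(1) absorbs this error and yields $\|\delta_t\|_+\le L\sqrt{\eta_*q_t}$. Therefore $|u_t|_\infty\le L\sqrt{\eta_*}\le N^{-0.49}$, which closes the induction. Summing over $t$ bounds $\|z_{T_3}-z_{T_1}\|_+$.

Take $\mathcal E$ to be the event that the steps are flat, that the bounds of Lemma A.4(1) continue up to $T_2$, and that (15) holds. ∎

## A.6 PROOF OF LEMMA A.7

Write $\mathcal G=\mathcal G_M(\omega)$, $\mathcal G'=\mathcal G_{M'}(\eta)$ and $\rho'=\rho_{M'}(\eta)$. Let $\mathcal V$ be the antisymmetric block matrix formed from $M'-M$. Then
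$$\mathcal G'-\mathcal G=\mathcal G(\omega-\eta-\mathcal V)\mathcal G'.$$
Gaussian integration by parts gives $\mathbb E[\mathcal V\mathcal G']=\mathbb E[\tilde{\mathcal V}\mathcal G'\tilde{\mathcal V}^\top\mathcal G']$, where $\tilde{\mathcal V}$ is an independent copy. Since $|\mathcal G'|\le1/\eta$, averaging over $\tilde{\mathcal V}$ gives
$$\mathbb E_{\tilde{\mathcal V}}\big[\tilde{\mathcal V}\mathcal G'\tilde{\mathcal V}^\top\big]=\tau\rho'I+O\Big(\frac{\tau(1+|\dim V-\dim W|)}{N\eta}\Big).$$
The error covers the zero diagonal blocks, the transposed terms, and the difference between the traces of the two diagonal blocks of $\mathcal G'$.

As functions of the underlying $N(0,1)$ variables, $\log\rho'$ and $\log|\mathcal G'y|$ are Lipschitz with constant $C\sqrt{\tau/N}/\eta\le C/\sqrt{N\eta}$. So both quantities concentrate to this relative accuracy. Let $\epsilon_1$ be the value of $\epsilon$ at $p=1$, with a smaller constant. Since $\tau\mathbb E\rho'\le\omega$,
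$$|\mathbb E\langle x,(\mathcal G'-\mathcal G)y\rangle|\le\epsilon_1\,\omega\,|\mathcal Gx|\,(\mathbb E|\mathcal G'y|^2)^{1/2}.\tag{16}$$

Taking $x=y$ gives $\eta\,\mathbb E|\mathcal G'y|^2\le(2+\epsilon_1^2\omega/\eta)\,\omega|\mathcal Gy|^2$. Summing over a basis of $V$ gives $\mathbb E\rho'\le C+C\epsilon_1^2\,\mathbb E\rho'$. Hence $\omega\le C\eta$, and by concentration $|\mathcal G'y|$ has $L^{2p}$ norm at most $C|\mathcal Gy|$.

The gradient of $\langle x,\mathcal G'y\rangle$ has norm at most $2\sqrt{\tau/N}\,|\mathcal G'x||\mathcal G'y|$. By the Gaussian $L^p$ Poincaré inequality, its fluctuation has $L^p$ norm at most
$$C\sqrt{\frac p{N\eta}}\;\omega|\mathcal Gx||\mathcal Gy|.$$
Markov's inequality and (16) prove the bilinear estimate. Summing (16) over a basis, and using the concentration of $\rho'$, proves the trace estimate. ∎

# B PROOF OF THEOREM 5.1

Treat the output as query $T+1$. After $t$ rounds, the algorithm has seen the projections of player $i$'s $d$ payoff tensors onto a subspace $V_i^t\subset\mathbb R^{d^{n-1}}$ of dimension at most $t$. The orthogonal parts remain independent standard Gaussians.

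For a pure profile $s$, let $\lambda_i^t(s)$ be the squared norm of the projection of the basis tensor of $s_{-i}$ onto $V_i^t$. Then $\sum_s\lambda_i^t(s)\le dt$. Put
$$b=\frac1{n\sqrt{\log d}},\qquad\lambda=\frac{b^2}{8n\log d}.$$
Call $s$ *exposed* at the first round in which some $\lambda_i^t(s)$ exceeds $\lambda$. This is decided before the feedback of that round arrives. The output is exposed, and at most $nd(T+1)/\lambda$ profiles are ever exposed.

The posterior mean of each payoff of player $i$ at $s_{-i}$ is a martingale with conditionally Gaussian increments and predictable variation $\lambda_i^t(s)$. The probability that it leaves $[-b,b]$ while this variation is at most $\lambda$ is at most $2e^{-b^2/(2\lambda)}$. By a union bound, none of them does so, except with probability $2nd^{-3n}\le d^{-n}$.

Consider $s$ just before its exposure, with these means in $[-b,b]$. The players' payoff vectors are conditionally independent, and each has covariance $(1-\lambda_i)I$ with $\lambda_i\le1/2$. Let $M$ be the maximum of $d$ independent standard normals. Shift one of them by $3b$ and use the Gaussian concentration of $M$. This shows that $s_i$ is a best response with probability at most
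$$\frac1d\,\mathbb Ee^{3bM-9b^2/2}\le\frac1d\,e^{3b\sqrt{2\log d}}\le\frac{e^{5/n}}d.$$
So $s$ is an NE with conditional probability at most $e^5d^{-n}$. Summing over the exposed profiles bounds the success probability by
$$d^{-n}+8e^5n^4(\log d)^2\,\frac{T+1}{d^{\,n-1}}.\qquad∎$$
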